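# CALIBRATION UNDER FEATURE COMPRESSION: GAUSSIAN RIGIDITY AND A MEIXNER EXCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frozen features are often projected to a lower dimension before a linear head is trained on them. If the classes are Gaussian with a common covariance, the population cross-entropy minimizer is calibrated for every projection. We determine which other distributions have this property, for integrable features in dimension at least three with at least three distinct class means. We show that all one-dimensional probes are calibrated for exactly two families. One is the Gaussian family. The other is an explicit family of normal mean–variance mixtures with Meixner projections, which exists for any number of classes and any class means. We then classify the distributions for which probes of every dimension are calibrated. When the class means are not collinear, only the Gaussian family remains, so calibration characterizes the model of linear discriminant analysis. For bounded features with overlapping classes, almost every one-dimensional probe is miscalibrated. With two classes, these conclusions fail. The proof identifies the admissible cumulant sequences with flows on cubic surfaces and uses positivity to decide which flows come from probability laws.

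## 1 INTRODUCTION

A frozen representation is often truncated, reduced to principal components or randomly projected before a classifier is fitted. Each choice gives a different linear probe. Compression may cost accuracy, but a probe can lose accuracy and still report correct probabilities. We ask when this holds for every choice: *which representations give a calibrated probe after every linear compression?*

The question comes from the stationarity criterion of Anonymous (2027, Theorem 2). That result fixes the features and the head and lets the label law vary. On a finite support, a zero gradient guarantees calibration exactly when the features span the indicators of the groups with equal predictions. Features with many distinct predictions cannot meet this condition, so any calibration they achieve must come from the data distribution. We therefore exchange the quantifiers, fixing the distribution and letting the feature span vary.

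One solution is classical. Gaussian classes with a common covariance have a softmax-linear posterior, and they remain Gaussian under projection. We find one further family and prove that there are no others. Our contributions are as follows.

**A classification for one-dimensional probes (Theorem 1).** With at least three features and three distinct class means, every one-dimensional probe is calibrated if and only if the classes follow the Gaussian model or the Meixner model of Section 4. We assume a finite first moment. We assume no density, no symmetry and no correct specification of the uncompressed probe.

**A characterization of linear discriminant analysis (Theorem 2).** Probes of every dimension are calibrated if and only if the model is Gaussian, or is a Meixner model whose drift vectors are parallel. The second case has collinear class means.

**A separation between two and three classes (Corollary 3 and Proposition 4).** With three distinct means, bounded features with overlapping classes give a miscalibrated probe in almost every direction. With two classes, an infinite-dimensional family of distributions, including bounded ones, is calibrated after every compression.

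All statements concern exact population stationarity.

## 2 RELATED WORK

Gopalan et al. (2024) introduced projected smooth calibration. Błasiok et al. (2023) relate calibration to local optimality of a proper loss under post-processing, and Anonymous (2027) treats stationarity of a linear head. Li & Sur (2025) calibrate binary linear predictors under Gaussian designs. These works give guarantees for a given predictor or model. We derive the form of the data distribution from the calibration of its probes.

A single logistic model does not force normality. It holds exactly when the class laws are exponential tilts of one another (Kay & Little, 1987; Banerjee, 2007), and Lemma A.1 is this observation applied to one projection. Guo & Geng (1995) study when logistic coefficients survive the omission of a covariate. The closest analogues of our theorems concern least squares, where linearity of regressions between projections characterizes elliptical laws (Hardin, 1982; Eaton, 1986). That answer contains an arbitrary radial distribution, whereas ours has finitely many parameters. We know of no earlier classification for softmax probes.

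The one-dimensional Meixner, or generalized hyperbolic secant, laws form one of the six natural exponential families with quadratic variance function (Morris, 1982). Multivariate results in this area impose quadratic structure as a hypothesis (Casalis, 1996; Bryc & Letac, 2013). Here it is a conclusion, and the class laws need not lie in a common multivariate natural exponential family. Variance functions related to elliptic functions were studied by Letac (2016). The mixing law in Section 4 is classical and comes from squared Bessel processes (Pitman & Yor, 1982; 2003). Our contribution concerning it is its role as the only exception.

## 3 PROBLEM FORMULATION

Let $Z=\varphi(X)\in\mathbb R^d$ be the frozen feature vector and let $Y\in\{e_1,\dots,e_K\}$ be the one-hot label. Class $j$ has probability $\pi_j>0$, feature law $P_j$, expectation $\mathbb E_j$ and mean $\mu_j$. Throughout, $\mathbb E\|Z\|<\infty$ and $Z$ is not almost surely contained in an affine hyperplane.

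A linear compression restricts the head to a subspace $E\subseteq\mathbb R^d$. A *head on $E$* is a predictor $p=\operatorname{softmax}(\beta_0+WZ)$ whose weight rows lie in $E$. It is *stationary* for the population cross-entropy if

$$\mathbb E[Y-p]=0,\qquad \mathbb E[(Y-p)\,a^\top Z]=0\quad\text{for all }a\in E. \tag{1}$$

The loss is strictly convex in the logits modulo a common shift. Stationary heads are therefore global minimizers on $E$, and they all give the same predictor.

We call $E$ **calibrating** if it has a stationary head and this head satisfies $\mathbb E[Y\mid p]=p$. Lines and planes always pass through the origin.

**Relation to projected smooth calibration.** The error $\mathrm{psCE}$ is the supremum of $|\mathbb E\langle Y-p,w(p)\rangle|$ over witnesses whose coordinates are bounded Lipschitz functions of norm-constrained projections of $p$. For any positive projection budget, the witnesses include nonzero multiples of $\cos(t^\top p)$ and $\sin(t^\top p)$ for every $t$. By Fourier uniqueness, $\mathrm{psCE}=0$ is equivalent to $\mathbb E[Y\mid p]=p$.

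## 4 WHEN EVERY ONE-DIMENSIONAL PROBE IS CALIBRATED

A nonconstant head on a line determines the score $a^\top Z$. It is thus calibrated only if it is the true posterior given that score, which requires the projected class laws to be exponential tilts of one another. The **Gaussian model**, $P_j=N(\mu_j,\Sigma)$ with a common $\Sigma\succ0$, has this property in every direction.

For the second model, fix $\lambda>0$. Appendix A.2 constructs positive random variables $(\Gamma,T)$ such that, for small $\tau$ and $r$,

$$\mathbb E\,e^{\tau\Gamma+r^2T/2}=\Big(\cos r-\tau\,\frac{\sin r}{r}\Big)^{-\lambda}. \tag{2}$$

The **Meixner model** has a center $\xi\in\mathbb R^d$, a matrix $S\succeq0$ and drift vectors $\nu_1,\dots,\nu_K\in\mathbb R^d$. In class $j$,

$$Z=\xi+\Gamma\nu_j+\sqrt T\,G,\qquad G\sim N(0,S)\text{ independent of }(\Gamma,T). \tag{3}$$

For each nonzero $a\in\ker S$, we require the numbers $a^\top\nu_j$ to be all positive or all negative. This *sign condition* is vacuous if $S\succ0$, and it implies $\dim\ker S\le1$. The class means are $\mu_j=\xi+\lambda\nu_j$, so they can be prescribed arbitrarily.

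Write $|a|_S^2=a^\top Sa$. For $|a|_S=1$, put $s=a^\top(Z-\xi)$ and $x_j=a^\top\nu_j$. The posterior given $s$ turns out to be

$$\Pr(Y=e_j\mid s)\ \propto\ \pi_j\,(1+x_j^2)^{-\lambda/2}\,e^{s\arctan x_j}. \tag{4}$$

This is a softmax-linear head in every direction.

**Theorem 1.** *Suppose that $d\ge3$ and that at least three class means are distinct. The following are equivalent:*

1. *Every line in $\mathbb R^d$ is calibrating.*
2. *The classes follow a Gaussian model or a Meixner model.*

*Proof.* See Appendix A for sufficiency and Appendix B for necessity. □

The necessity proof uses the fact that the $n$th cumulant of $a^\top Z$ is a polynomial of degree $n$ in $a$. We examine this constraint near a direction in which three projected means coincide. Beyond a quadratic variance function it leaves exactly four parameters, and we realize all of them by Hamiltonian flows on cubic surfaces. Positivity of the underlying measures then forces the four parameters to vanish.

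## 5 WHEN EVERY COMPRESSION IS CALIBRATED

The slopes in Equation (4) depend nonlinearly on the direction, and they need not combine into a calibrated head on a plane. We call a Meixner model **aligned** if all $\nu_j$ are multiples of one vector.

**Theorem 2.** *Suppose that $d\ge3$ and that at least three class means are distinct. The following are equivalent:*

1. *Every subspace is calibrating.*
2. *Every line and every plane is calibrating.*
3. *The classes follow a Gaussian model or an aligned Meixner model.*

*In particular, if the class means are not collinear, every compression gives a calibrated probe if and only if the classes are Gaussian with a common covariance.*

*Proof.* See Appendix C. □

Neither classification involves the class probabilities, so both properties persist when the heads are refitted after label shift. The aligned model also separates calibration from correct specification. When $S\succ0$, all its probes are calibrated, although its posterior given $Z$ is not softmax-linear (Lemma C.1).

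## 6 BOUNDED FEATURES AND THE THIRD CLASS

Both models have unbounded support. Bounded features, such as normalized embeddings, must therefore fail in some direction. In fact they fail in almost all directions. We express overlap of the classes by requiring the uncompressed risk to attain its minimum.

**Corollary 3.** *Under the assumptions of Theorem 1, suppose that $Z$ is bounded and that $\mathbb R^d$ has a stationary head. Then every line has a stationary head, and for Lebesgue-almost every $a$ the stationary head on $\mathbb Ra$ has $\mathrm{psCE}>0$.*

The requirement of three distinct means cannot be dropped from any of these results.

**Proposition 4.** *Let $P_0$ be a rotation-invariant law on $\mathbb R^d$, other than the point mass at zero, whose Laplace transform is finite near $\beta\ne0$. Take two classes with laws proportional to $e^{\pm\beta^\top z}P_0(dz)$. Then every subspace is calibrating.*

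*Proofs.* See Appendix D. □

For example, two antipodal von Mises–Fisher classes of equal concentration on a sphere are calibrated after every compression. In dimension at least three, adding any bounded third class with a new mean destroys this property.

## 7 DISCUSSION AND CONCLUSION

For three or more classes with noncollinear means, the Gaussian explanation of calibrated linear probes is the only one that survives every compression. Testing one-dimensional probes alone admits exactly one further family.

We do not bound the distance to these models when the calibration errors are small but nonzero. We also do not classify the two-class solutions or the case $d=2$, where three projected means need not coincide in any direction.

## APPENDIX GUIDE

| Appendix | Purpose |
|---|---|
| A | Reduction to exponential tilts, the Meixner construction, and regularity. |
| B | Necessity in Theorem 1. |
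| C | Proof of Theorem 2. |
| D | Proofs of Corollary 3 and Proposition 4. |

We use four classical facts. In the first two, $M(\theta)=\mathbb Ee^{\theta s}$ is finite near zero.

- **(F1)** If $M$ continues analytically along an open real interval containing zero, the expectation is finite on that interval. It is then holomorphic on the vertical strip over the interval and bounded on each vertical line (Widder, 1941, Chapter II, §5).
- **(F2)** If $\log M$ is a polynomial near zero, its degree is at most two (Marcinkiewicz, 1939).
- **(F3)** In a pencil of plane sections of a complex projective surface, all but finitely many members are smooth away from the base points and the singular points of the surface (Bertini's theorem; Griffiths & Harris, 1978, Chapter 1).
- **(F4)** On a smooth projective cubic with affine equation $H(m,u)=0$, integration of $dm/H_u$ identifies the curve with a complex torus. Thus $m$ is an elliptic function of this integral (Griffiths & Harris, 1978, Chapter 2).

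## A EXPONENTIAL TILTS AND REGULARITY

### A.1 The criterion for one line

A *tilt* of a law $P$ on $\mathbb R$ is a probability law proportional to $e^{ts}P(ds)$. If $P$ is not a point mass, the means of its integrable tilts increase strictly with $t$, because their likelihood ratios are monotone. A tilt is therefore determined by its mean. Let $P_j^a$ be the law of $a^\top Z$ in class $j$.

**Lemma A.1.** *The line $\mathbb Ra$ is calibrating if and only if the numbers $a^\top\mu_j$ are all equal or the laws $P_j^a$ are tilts of one another.*

*Proof.* By Equation (1), a constant head is stationary exactly when it equals $\pi$ and the projected means coincide. This head is calibrated.

If the projected means are not all equal, a stationary head has two different slopes and is an injective function of $a^\top Z$. Calibration then says that it is the posterior given $a^\top Z$, and Bayes' rule shows that the $P_j^a$ are tilts. Conversely, the posterior of a family of tilts is a softmax-linear head. Being a posterior, it satisfies Equation (1) and is calibrated. □

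### A.2 The Meixner construction and sufficiency in Theorem 1

Let $\Gamma\sim\mathrm{Gamma}(\lambda,1)$. Given $\Gamma$, draw independent variables $N_i\sim\mathrm{Poisson}(2\Gamma)$ for $i\ge1$. Given these, draw independent $\Gamma_i\sim\mathrm{Gamma}(\lambda+N_i,1)$, and set

$$T=\sum_{i\ge1}\frac{2\Gamma_i}{\pi^2i^2}.$$

The product formula for the sine and the expansion $1-r\cot r=\sum_i 2r^2/(\pi^2i^2-r^2)$ give

$$\mathbb E[e^{r^2T/2}\mid\Gamma]=\Big(\frac r{\sin r}\Big)^{\lambda}e^{\Gamma(1-r\cot r)},\qquad |r|<\pi.$$

Multiplying by $e^{\tau\Gamma}$ and integrating proves Equation (2). In the model (3), for $z$ near zero,

$$\mathbb E_je^{z^\top(Z-\xi)}=F_j(z)^{-\lambda},\qquad F_j(z)=\cos|z|_S-z^\top\nu_j\,\frac{\sin|z|_S}{|z|_S}. \tag{A.1}$$

Each $F_j$ is entire, since only even powers of $|z|_S$ occur.

Let $|a|_S=1$ and $\vartheta_j=\arctan(a^\top\nu_j)$. In class $j$, the score $a^\top(Z-\xi)$ has Laplace transform $\big(\cos\vartheta_j/\cos(\theta+\vartheta_j)\big)^\lambda$. This is the tilt by $\vartheta_j$ of the zero-drift law, whose transform is $(\cos\theta)^{-\lambda}$ on $|\theta|<\pi/2$. Equation (4) follows.

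If $0\ne a\in\ker S$, the score is $\Gamma a^\top\nu_j$. By the sign condition, these are gamma laws of the same shape on the same half-line, so they are again tilts. Gaussian laws with equal variances are also tilts. Lemma A.1 now proves sufficiency in Theorem 1.

### A.3 Consequences of calibration

In this subsection and Appendix B, every line is calibrating and $\mu_1,\mu_2,\mu_3$ are distinct. Define the open dense set

$$\mathcal O=\{a:\ a^\top\mu_1,\ a^\top\mu_2,\ a^\top\mu_3\text{ are distinct}\}.$$

For $a\in\mathcal O$, all $K$ laws $P_j^a$ are tilts of one another.

**Lemma A.2.** *Each $\kappa_j(z)=\log\mathbb E_je^{z^\top Z}$ is finite near zero, and each $P_j$ has positive definite covariance.*

*Proof.* Suppose that $n^\top Z=c$ almost surely in class $i$, with $n\ne0$. A point mass has no other tilts, so Lemma A.1 gives $n^\top\mu_j=c$ for all $j$. Fix $b\in\mathcal O$. Then $b+tn\in\mathcal O$ for all $t$. In class $j$, the variable $b^\top Z+t(n^\top Z-c)$ has as its law the tilt of $P_i^b$ with mean $b^\top\mu_j$. This law does not depend on $t$. Letting $t\to\infty$ gives $n^\top Z=c$ in every class, contrary to our standing assumption. Hence no class lies in an affine hyperplane.

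Relabel the first three classes so that class 1 has the middle projected mean on a nonempty open subset of $\mathcal O$. For $a$ in that subset, $P_1^a$ has tilts with parameters of both signs. The domain of $\kappa_1$ is convex, so it contains a neighborhood of zero.

Fix $j$ and choose $n\ne0$ orthogonal to $\mu_j-\mu_1$. For $a$ near $n$, the implicit function theorem gives a small solution $t$ of $a^\top\nabla\kappa_1(ta)=a^\top\mu_j$. If also $a\in\mathcal O$, then $P_j^a$ is the tilt of $P_1^a$ by this $t$, and so has exponential moments on both sides. These directions span $\mathbb R^d$, and convexity again applies. □

We may now define the *mean functions* $m_{j,a}(\theta)=\partial_\theta\kappa_j(\theta a)$ near $\theta=0$. Call a mean function *periodic* if it extends meromorphically to $\mathbb C$ with a nonzero purely imaginary period.

**Lemma A.3.** *In any plane $F\subseteq\mathbb R^d$, the vectors $a$ for which $m_{1,a}$ is periodic lie in countably many lines.*

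*Proof.* Let $i\omega$ be a period and put $M(\theta)=\mathbb E_1e^{\theta a^\top Z}$. On a strip around the imaginary axis, $M'/M=m_{1,a}$. Thus $M(\theta+i\omega)=CM(\theta)$ for a constant $C\neq0$. Since $|C^n|=|M(in\omega)|\le1$ for all $n\in\mathbb Z$, we have $|M(i\omega)|=1$.

It follows that $\omega a^\top(z-z')\in2\pi\mathbb Z$ for all $z,z'$ in the support of $P_1$. By Lemma A.2, two such differences have linearly independent projections on $F$. Hence $\omega a$ lies in a fixed lattice in $F$. □

## B PROOF OF THE ONE-DIMENSIONAL CLASSIFICATION

We first find all formal solutions of the cumulant constraints in a plane. We then exclude those whose variance function is not quadratic, and finally combine the planes.

Translate $Z$ so that $\mu_1=0$. Since $d\ge3$, there is $a_0\ne0$ orthogonal to $\mu_2$ and $\mu_3$. Fix $b\in\mathcal O$ and put

$$F=\operatorname{span}(a_0,b),\qquad a(\epsilon)=a_0+\epsilon b,\qquad c_j=b^\top\mu_j,\qquad \Pi(\epsilon,m)=\prod_{j=1}^3(m-c_j\epsilon).$$

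The numbers $c_1,c_2,c_3$ are distinct, and $a(\epsilon)^\top\mu_j=c_j\epsilon$ for $j\le3$.

### B.1 The cumulant constraints

By Lemma A.2, the map $\theta\mapsto m_{1,a(\epsilon)}(\theta)$ is locally invertible. There is therefore a function $V$, analytic near $(0,0)$, with

$$m_{1,a(\epsilon)}'=V(\epsilon,m_{1,a(\epsilon)}),\qquad v:=V(0,0)>0.$$

For small $\epsilon\ne0$ and $j\le3$, the law $P_j^{a(\epsilon)}$ is a small tilt of $P_1^{a(\epsilon)}$. Its mean function solves the same differential equation with initial value $c_j\epsilon$. Define

$$C_1[V]=m,\qquad C_{n+1}[V]=V\,\partial_mC_n[V].$$

Then $C_n[V](\epsilon,c_j\epsilon)$ is the $n$th cumulant of $P_j^{a(\epsilon)}$, which is a polynomial in $\epsilon$ of degree at most $n$.

Call any power series with nonzero constant term *admissible* if it has this property for all $n\ge2$ and $j\le3$.

**Lemma B.1.** *Let $V\ne\widetilde V$ be admissible and agree through total degree two. The lowest nonzero homogeneous part of $V-\widetilde V$ is a constant times $\Pi$, a linear form times $\Pi$, or a constant times $\Pi^2$.*

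*Proof.* Let $D$ be that part and let $N\ge3$ be its degree. Write $\Delta_n=C_n[V]-C_n[\widetilde V]$. Then

$$\Delta_{n+1}=V\,\partial_m\Delta_n+(V-\widetilde V)\,\partial_mC_n[\widetilde V].$$

The last term has order at least $N$. By induction, for $0\le i\le N$,

$$\Delta_{i+2}=v^i\,\partial_m^iD+\text{terms of degree greater than }N-i.$$

On each line $m=c_j\epsilon$, the left side is a polynomial of degree at most $i+2$. Hence $\partial_m^iD$ vanishes on all three lines whenever $N-i>i+2$. It follows that $\Pi^r$ divides $D$, where $r=\lceil N/2\rceil-1$. The inequality $3r\le N$ leaves only $(N,r)=(3,1),(4,1),(6,2)$. □

### B.2 Every formal solution comes from a cubic surface

Let $Q(\epsilon,m)$ be the Taylor polynomial of $V$ through degree two. For a real polynomial $\ell(\epsilon,m)$ of degree at most one and $\delta\in\mathbb R$, define

$$H(\epsilon,m,u)=\delta u^3+\ell u^2+Qu-\Pi. \tag{B.1}$$

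Since $H_u(0,0,0)=v\ne0$, the equation $H=0$ has a unique analytic solution $u(\epsilon,m)$ vanishing at the origin. This solution vanishes on the three lines and has lowest term $\Pi/v$. Put $V_H=H_u(\epsilon,m,u(\epsilon,m))$.

**Lemma B.2.** *There are $\ell$ and $\delta$ for which $V=V_H$.*

*Proof.* We first show that every $V_H$ is admissible. The derivation

$$\mathcal D=H_u\,\partial_m-H_m\,\partial_u$$

raises polynomial degree by at most one. On the graph of $u$ it acts as $V_H\partial_m$, because $\partial_mu=-H_m/H_u$. Thus $C_n[V_H]$ is the restriction of the polynomial $\mathcal D^{n-1}m$, which has degree at most $n$. Substituting $(m,u)=(c_j\epsilon,0)$ proves admissibility.

Next, add $gu^k$ to $H$, where either $k=2$ and $g$ is homogeneous of degree $e\in\{0,1\}$, or $k=3$ and $g$ is constant, with $e=0$. The implicit solution changes only in degrees at least $3k+e$. Consequently $V_H$ changes by

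$$k\,g\,(\Pi/v)^{k-1}+\text{terms of higher degree}.$$

Start with $\ell=0$ and $\delta=0$, so that $V_H=Q$. By Lemma B.1, the constant term of $\ell$ can be chosen to cancel the degree-three part of $V-V_H$. The linear part of $\ell$ can then cancel the degree-four part. Lemma B.1 shows that the degree-five part now vanishes and that $\delta$ can cancel the degree-six part. The remaining difference has order at least seven, so it is zero by the same lemma. □

Homogenize $H$ to a cubic form $H(a,m,u)$ on $F\times\mathbb R^2$, and likewise $\ell$, $Q$ and $\Pi$. The $n$th cumulant of $P_j^a$ and $(\mathcal D^{n-1}m)(a,a^\top\mu_j,0)$ are homogeneous polynomials of degree $n$ in $a$. They agree at $a(\epsilon)$ for small $\epsilon$, hence on all of $F$.

Comparing Taylor series, we conclude that for **every** $a\in F$ and $j\le3$, the function $m_{j,a}$ is the first coordinate of the solution of

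$$m'=H_u,\qquad u'=-H_m,\qquad (m,u)(0)=(a^\top\mu_j,0). \tag{B.2}$$

This solution stays on the curve $H(a,\cdot,\cdot)=0$.

### B.3 Positivity forces a quadratic variance function

Let $\mathcal S=\{H=0\}\subset\mathbb P^3(\mathbb C)$.

**Lemma B.3.** *The form $H$ is irreducible, and $\mathcal S$ has a singular point $(a,m,u)=(0,\gamma,1)$ with $\gamma\in\mathbb R$.*

*Proof.* The section $u=0$ consists of three distinct lines through $o=(a_0,0,0)$. A singular point of $\mathcal S$ in this plane would be singular on the section, and so would equal $o$. But $H_u(o)=v\ne0$. The singular set therefore misses a plane, which forces it to be finite. Two factors of $H$ would vanish together on a curve of singular points, so $H$ is irreducible.

Consider the pencil of planes containing the line $\{a=0\}$. Its sections are the projective cubics with affine equations $H(a,\cdot,\cdot)=0$. Since $H(0,m,0)=-m^3$, the pencil has at most three base points, all with $u\ne0$.

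Suppose that every base point is smooth on $\mathcal S$. Then only finitely many planes of the pencil are tangent at a base point or contain a singular point. By (F3), the cubic is smooth for all $a\in F$ outside finitely many lines. Along the flow (B.2) we have $d\theta=dm/H_u$, so $m_{1,a}$ is elliptic for these $a$ by (F4). It is real near zero on the real axis, so its periods are closed under conjugation. A nonreal period minus its conjugate is a nonzero imaginary period. This contradicts Lemma A.3.

Some base point is therefore singular. It is a multiple root of the nonzero real binary cubic $H(0,m,u)$, and such a root is real. □

**Lemma B.4.** *We have $\ell=0$ and $\delta=0$. Hence $m_{j,a}'=Q(a,m_{j,a})$ for all $a\in F$ and $j\le3$.*

*Proof.* If $\gamma=0$, the equation $\nabla H(0,0,1)=0$ says exactly that $\ell=0$ and $\delta=0$. We assume $\gamma\ne0$ and derive a contradiction.

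Use $w=u-m/\gamma$ in place of $u$. The singular point becomes $a=w=0$, so

$$H=mA(a,w)+B(a,w)$$

for a real quadratic form $A$ and a real cubic form $B$. In the original coordinates, $A=H_m+H_u/\gamma$. Evaluating at $o$ gives $A(a_0,0)=v/\gamma\ne0$.

Since $H$ is irreducible, $A$ and $B$ are coprime. Outside finitely many lines of vectors $a$, the polynomials $A(a,\cdot)$ and $B(a,\cdot)$ therefore have no common complex root. Call $a$ *generic* if it avoids these lines and those of Lemma A.3. Generic vectors are dense in $F$.

For generic $a$ we have $A\ne0$ at the initial point of (B.2), since otherwise $H=0$ would give $B=0$ there too. Equation (B.2) becomes

$$w'=-A(a,w),\qquad m=-\frac{B(a,w)}{A(a,w)},\qquad w(0)=-\frac{a^\top\mu_j}\gamma,$$

and $w$ is nonconstant. Write $A=A_0w^2+A_1(a)w+A_2(a)$, with discriminant $\Delta(a)=A_1^2-4A_0A_2$. Four cases cover all possibilities.

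*Case 1: $\Delta$ is positive somewhere.* Choose a generic $a$ with $\Delta(a)>0$. Then $w$, and hence $m$, is a rational function of $e^{\sqrt{\Delta(a)}\,\theta}$. Thus $m_{1,a}$ is periodic, a contradiction.

*Case 2: $\Delta$ is negative somewhere.* Choose a generic $a$ with $\Delta(a)<0$ and write $A=A_0((w-w_*)^2+\sigma^2)$ with $\sigma>0$. Then $w=w_*+\sigma\tan\psi$, where $\psi=\psi_0-A_0\sigma\theta$ and $|\psi_0|<\pi/2$.

Dividing $B$ by $A$ gives an affine quotient and a nonzero affine remainder. The remainder contributes to $m$ a nonzero combination of $\cos^2\psi$ and $\sin\psi\cos\psi$. Integration gives

$$\kappa_1(\theta a)=\alpha_0+\alpha_1\psi+\alpha_2\log\cos\psi+\alpha_3\sin(2\psi+\chi)$$

with real constants and $\alpha_3\ne0$. By (F1), the exponential of this expression is the Laplace transform throughout $|\operatorname{Re}\psi|<\pi/2$.

Fix $\operatorname{Re}\psi$ in this interval with $\alpha_3\sin(2\operatorname{Re}\psi+\chi)>0$. The real part of the last term is a positive multiple of $\cosh(2\operatorname{Im}\psi)$, while the other terms are $O(1+|\operatorname{Im}\psi|)$. The transform is thus unbounded on a vertical line, contradicting (F1).

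*Case 3: $\Delta\equiv0$ and $A_0=0$.* Here $A=A_2(a)$, so for generic $a$ the function $w$ is affine and nonconstant. Also $B(0,w)$ is the restriction of $H$ to $a=0$, which is nonzero. Hence $B$ has degree three in $w$. Then $\kappa_1(\theta a)$ is a polynomial of degree four, contradicting (F2).

*Case 4: $\Delta\equiv0$ and $A_0\ne0$.* Here $A=A_0y^2$, where $y=w-h(a)$ for a linear form $h$. Expand

$$B=B_0y^3+B_1(a)y^2+B_2(a)y+B_3(a).$$

For class $j$, the initial value of $y$ is the linear form $y_j(a)=-a^\top\mu_j/\gamma-h(a)$. For generic $a$, both $y_j(a)$ and $B_3(a)$ are nonzero, and

$$\frac1y=\frac1{y_j(a)}+A_0\theta,\qquad m'=B_0y^2-B_2(a)-\frac{2B_3(a)}y.$$

The function $m$ is analytic along the half-line $A_0y_j(a)\theta\ge0$. By (F1), $m'$ is there the variance of a tilted law, and so is positive. Letting $\theta$ tend to infinity along this half-line gives $B_3(a)y_j(a)<0$.

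Applying this with $j=1,2$ shows that $y_1y_2>0$ on a dense subset of $F$. The two linear forms are therefore proportional. They take the same value $-h(a_0)$ at $a_0$, and this value is nonzero because $A(a_0,0)\ne0$. Hence $y_1=y_2$, contradicting $c_1\ne c_2$. □

### B.4 Combining the planes

*Proof of necessity in Theorem 1.* By Lemma B.4, on each plane $F=\operatorname{span}(a_0,b)$ the function $m=m_{1,a}$ satisfies

$$m'=c\,m^2+l(a)\,m+q(a),\qquad m(0)=0. \tag{B.3}$$

The constant $c$ is determined by the nonconstant function $m_{1,a_0}$, so it is the same for all these planes. Their union contains $\mathcal O$.

Let $k_n(a)$ be the $n$th cumulant of $P_1^a$. Equation (B.3) gives

$$k_2=q,\qquad k_3=lq,\qquad k_4=l^2q+2cq^2.$$

Therefore $k_3^2=k_2(k_4-2ck_2^2)$ as polynomials on $\mathbb R^d$. The positive definite form $k_2$ is irreducible over $\mathbb R$, so it divides $k_3$. Thus $l=k_3/k_2$ is a single linear form on $\mathbb R^d$.

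If $l(a)^2>4cq(a)$, the solution of (B.3) is periodic, as in Case 1. Lemma A.3 and continuity give $l^2\le4cq$ everywhere. In particular, $c\ge0$.

If $c=0$, then $l=0$. For $a\in\mathcal O$, the law $P_1^a$ and all its tilts are Gaussian with variance $q(a)$. Characteristic functions are continuous and $\mathcal O$ is dense, so all $K$ classes follow a Gaussian model.

If $c>0$, put $\lambda=1/c$ and complete the square:

$$m'=\lambda|a|_S^2+\frac{(m-a^\top\xi)^2}\lambda, \tag{B.4}$$

where $a^\top\xi=-\lambda l(a)/2$ and $S\succeq0$. Put $\nu_j=(\mu_j-\xi)/\lambda$ for all $j\le K$, and let $\widetilde P_j$ be the law in Equation (3). By Equation (A.1), its mean functions also solve (B.4). Uniqueness for the initial value problem gives $P_1=\widetilde P_1$, and Lemma A.2 then gives $S\ne0$.

For $a\in\mathcal O\setminus\ker S$, both $P_j^a$ and $\widetilde P_j^a$ are tilts of $P_1^a$ with mean $a^\top\mu_j$. They are equal on this dense set of directions, so $P_j=\widetilde P_j$.

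Finally, let $0\ne a\in\ker S$. Lemma A.2 gives $a^\top\nu_j\ne0$ for every $j$. Opposite signs would give mutually singular projected laws with different means, contradicting Lemma A.1. This proves the sign condition. □

## C PROOF OF THE CLASSIFICATION FOR ALL SUBSPACES

### C.1 Sufficiency

In a Gaussian model, the posterior given the projection of $Z$ on $E$ is a head on $E$. It is therefore stationary and calibrated.

Consider an aligned Meixner model whose drifts are multiples of $\nu$. If $\nu\perp E$, the constant head $\pi$ is stationary and calibrated. Otherwise choose $a\in E$ minimizing $|a|_S^2$ subject to $a^\top\nu=1$. Every $b\in E\cap\nu^\perp$ then satisfies $b^\top Sa=0$ and $b^\top(Z-\xi)=\sqrt T\,b^\top G$.

The variable $b^\top G$ is centered and independent of $(Y,\Gamma,T,a^\top G)$. Hence the calibrated stationary head on $\mathbb Ra$ also satisfies Equation (1) in direction $b$. It is thus stationary on $E$. This proves $3\Rightarrow1$, and $1\Rightarrow2$ is immediate.

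### C.2 Calibrated heads on a plane

For $2\Rightarrow3$, Theorem 1 lets us assume a Meixner model in which every plane is calibrating. Call a plane *regular* if $S$ is positive definite on it.

**Lemma C.1.** *In a Meixner model, the projections of two class laws on a regular plane $E$ cannot have a likelihood ratio proportional to $e^{\beta^\top z}$ with $0\ne\beta\in E$.*

*Proof.* Suppose that classes $k$ and $j$ have such a ratio. On $E$, the Laplace transform of class $j$ is finite near $0$ and near $\beta$, hence near the segment between them. Analytic continuation of Equation (A.1) gives

$$F_j(z+\beta)=F_j(\beta)F_k(z)$$

on the complexification of $E$.

The complex vectors $\zeta$ with $\zeta^\top S\zeta=0$ span this complex plane. Choose one with $\zeta^\top S\beta\ne0$ and set $z=t\zeta$. The right side is affine in $t$, and hence affine in $r^2=|\beta|_S^2+2t\,\zeta^\top S\beta$. At $r=n\pi$, for $n\geq1$, the left side equals $(-1)^n$. This is not an affine function of $n^2$. □

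If the differences of the rows of a head span the plane $E$, the prediction determines the projection of $Z$ on $E$. Calibration would then produce the likelihood ratio excluded by Lemma C.1. Hence, **on every regular plane, the stationary head depends on a single score $a^\top Z$.**

Define $J:\mathbb R^d\to\mathbb R^K$ by $Ja=(a^\top\nu_j)_j$. For $x\in\mathbb R^K$, let $s=\Gamma x_j+\sqrt Tg$ in class $j$, where $g$ is an independent standard normal variable. Let $p(s)$ be the posterior (4), and set

$$R_{jk}(x)=\lambda^{-1}\,\mathbb E_j[\Gamma\,p_k(s)].$$

This is a stochastic matrix with positive entries, continuous in $x$. Write its unique stationary distribution as $(\pi_k\rho_k(x))_k$. The vector $\rho(x)$ is positive and continuous in $x$.

**Lemma C.2.** *The map $\rho$ has the following properties.*

1. *Every regular plane has an $S$-orthonormal basis $(a,b)$ with $Jb\in\mathbb R\,\rho(Ja)$.*
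2. *If $x_j=x_k$, then $\rho_j(x)=\rho_k(x)$.*
3. *If $x$ is not a constant vector, then $x\notin\mathbb R\,\rho(x)$.*

*Proof.* For the first claim, choose the basis so that the stationary head depends only on $a^\top Z$. It is then the posterior (4) with $x=Ja$. Put $y=Jb$. Since $b^\top G$ is independent of $a^\top G$, stationarity in direction $b$ reads

$$\pi_ky_k=\sum_j\pi_jy_jR_{jk}(x)\quad\text{for all }k. \tag{C.1}$$

By the Perron–Frobenius theorem, $y$ is a multiple of $\rho(x)$.

The second claim follows from (C.1) with $y=\rho(x)$, because $p_k/\pi_k$ depends on $k$ only through $x_k$.

For the third, suppose that $y=x$ solves (C.1). We have $\lambda\pi_kx_k=\mathbb E[Y_ks]=\mathbb E[p_k(s)s]$, so (C.1) gives $\mathbb E[\sqrt Tg\,p_k(s)]=0$. Choose $k$ with $x_k$ largest. Then $p_k$ is strictly increasing, so $\mathbb E[g\,p_k(s)\mid Y,\Gamma,T]>0$. This is a contradiction. □

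### C.3 Excluding models that are not aligned

Let $L$ be the range of $J$. The model is aligned exactly when $\dim L\le1$. We exclude the other possibilities.

*Case 1: $\dim L\ge3$.* Choose a plane that $J$ maps injectively into $L\cap\mathbf 1^\perp$. By the sign condition it contains no nonzero vector of $\ker S$, so it is regular. For the basis in Lemma C.2, the vector $Jb$ is nonzero and has coordinate sum zero. It cannot be a multiple of a positive vector, a contradiction.

In the remaining cases $\dim L=2$. Since $d\ge3$, we can fix $0\ne n\in\ker J$. The sign condition gives $n\notin\ker S$.

*Case 2: $\dim L=2$ and the means are not collinear.* Take three noncollinear means. The three pairs $(j,k)$ among them define three different lines $\{x\in L:x_j=x_k\}$, each spanned by a nonconstant vector. Choose one such line $\mathbb Rx$ that differs from $J(\ker S)$.

Choose $e,e'$ with $Je=x$ and $Je'\notin\mathbb Rx$, and put $E_t=\operatorname{span}(e,\,n+te')$. The plane $E_0$ is regular, because $J(E_0)=\mathbb Rx$ and $J$ is injective on $\ker S$. So $E_t$ is regular for small $t$.

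For small $t\ne0$, let $(a_t,b_t)$ be the basis from Lemma C.2. Since $J$ is injective on $E_t$, we have $Jb_t\ne0$ and therefore $\rho(Ja_t)\in L$. Along a sequence $t\to0$, the vectors $a_t$ converge to a point of $E_0$. Hence $\rho(\alpha x)\in L$ for some $\alpha\in\mathbb R$.

By the second part of Lemma C.2, $\rho(\alpha x)\in\mathbb Rx$. If $\alpha=0$, this is impossible because $\rho(0)=\mathbf 1$. If $\alpha\ne0$, it contradicts the third part.

*Case 3: $\dim L=2$ and the means are collinear.* Write $\nu_j=\nu+c_j\nu'$ with $c_1,c_2,c_3$ distinct, so that $L=\operatorname{span}(\mathbf 1,c)$. Choose $e,e'$ with $Je=\mathbf 1$ and $Je'=c$. Adding $n$ to $e$ if necessary, we may assume $e\notin\ker S$. The planes $E_t=\operatorname{span}(e,\,n+te')$ meet pairwise in $\mathbb Re$, so all but at most one are regular.

For small $t\ne0$, the stationary head $p^t$ on $E_t$ depends on one score $s_t=a_t^\top(Z-\xi)$, with $a_t\in E_t$ and $\|a_t\|=1$. The head is nonconstant because the class means differ on $E_t$. Thus $Ja_t$ is nonconstant, its first three coordinates are distinct, and $p^t$ is the posterior given $s_t$.

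Pass to a sequence $t\to0$ along which $a_t\to a\in E_0$. All classes have the same projection on $E_0$. As in Lemma A.2, the parameters $\tau_k(t)$ that tilt $P_1^{a_t}$ to $P_k^{a_t}$ tend to zero. Hence $p_1^t\to\pi_1$ pointwise. Moreover, $\tau_1(t),\tau_2(t),\tau_3(t)$ are distinct, and $p_k^t$ is a constant multiple of $e^{\tau_k(t)s_t}p_1^t$.

Put $U=e^\top(Z-\xi)-\lambda$, which has mean zero in every class. Stationarity gives $\mathbb E[Up_k^t]=0$ for all $k$. The function

$$\tau\longmapsto\mathbb E\big[U\,p_1^t\,e^{\tau s_t}\big]$$

therefore has three distinct zeros that tend to zero. Apply Rolle's theorem twice and pass to the limit, using the exponential moments of $Z$ for dominated convergence. With $s=a^\top(Z-\mu_1)$, we obtain

$$\mathbb E_1[Us]=\mathbb E_1[Us^2]=0. \tag{C.2}$$

On the other hand, differentiating Equation (B.4) shows that the cumulants of class 1 satisfy $k_3(a)=2(a^\top\nu_1)k_2(a)$. Differentiate this identity in direction $e$ and use $e^\top\nu_1=1$:

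$$3\,\mathbb E_1[Us^2]=2k_2(a)+4(a^\top\nu_1)\,\mathbb E_1[Us].$$

Equation (C.2) now gives $k_2(a)=0$, contradicting Lemma A.2.

All three cases are impossible, so the model is aligned. This proves Theorem 2. □

## D PROOFS FOR BOUNDED FEATURES AND TWO CLASSES

*Proof of Corollary 3.* Fix the last logit at zero. The risk on $\mathbb R^d$ is then strictly convex in the parameters and attains its minimum, so its sublevel sets are compact. Every line therefore has a stationary head $p_a$.

Since $Z$ is bounded, the risk of a head on $\mathbb Ra$ is jointly real analytic in $a$, the slopes and the intercepts. Its Hessian in the slopes and intercepts is positive definite, because $a^\top Z$ is nonconstant. By the analytic implicit function theorem, each function

$$\Psi_n(a)=\mathbb E\big[(Y-p_a)(a^\top Z)^n\big],\qquad n\ge0,$$

is analytic on the connected set $\mathbb R^d\setminus\{0\}$.

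If $a\in\mathcal O$ spans a calibrating line, then $p_a$ is the posterior given $a^\top Z$, and every $\Psi_n(a)$ vanishes. The complement of $\mathcal O$ is null. If the calibrating directions had positive measure, all $\Psi_n$ would therefore vanish identically. Polynomial approximation would give $\mathbb E[Y\mid a^\top Z]=p_a$ for every $a\ne0$, so every line would be calibrating. Theorem 1 would then force $Z$ to be unbounded. □

*Proof of Proposition 4.* Decompose $Z=Z_E+Z_\perp$ and $\beta=\beta_E+\beta_\perp$ orthogonally. Relative to its law under $P_0$, the two class laws of $Z_E$ have densities proportional to

$$e^{\pm\beta_E^\top Z_E}\;\mathbb E_0\big[e^{\pm\beta_\perp^\top Z_\perp}\mid Z_E\big].$$

The reflection $(Z_E,Z_\perp)\mapsto(Z_E,-Z_\perp)$ preserves $P_0$, so the two conditional expectations agree. The likelihood ratio is thus proportional to $e^{2\beta_E^\top Z_E}$. The posterior given $Z_E$ is a head on $E$, and so it is stationary and calibrated. □
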